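# LOWER BOUNDS IN THE BERRY–ESSEEN THEOREM FOR STATISTICS OF WEAKLY DEPENDENT SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Berry–Esseen bound of Bentkus, Götze and Tikhomirov for nonlinear statistics assumes absolute regularity, although strong mixing is enough for sums. We determine how much absolute regularity is needed. Consider stationary, exponentially strongly mixing samples and statistics whose linear part is nondegenerate and has three moments. Suppose that the remainder is at most $N^{-1/2}$ in $L^1$, and changes by at most $N^{-1}$ per observation in $L^{3/2}$ when a block of any length is deleted. If $\beta(m)=\mathcal O(m^{-b})$, the worst error of the normal approximation is $N^{-\kappa}$ up to logarithmic factors, where
$$\kappa=\frac12-\frac{(3-2b)_+}{\max\{14-4b,\ 13+2b\}}.$$
Thus $\kappa=2/7$ under strong mixing alone, and $\kappa=1/2$ if and only if $b\ge 3/2$. We also find the exact exponent when $\beta(m)=\mathcal O(e^{-\lambda m})$ and only blocks of length at most $c\log N$ are deleted. It equals $1/2$ if and only if $c\ge1/\lambda$.

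*2020 Mathematics Subject Classification.* Primary 62E20; secondary 60F05, 60G10.

*Key words and phrases.* Berry–Esseen bounds, lower bounds, nonlinear statistics, absolute regularity, strong mixing.

## 1. Introduction and results

Let $X_j$, $j\in\mathbf Z$, be a strictly stationary sequence in a measurable space. Write $P$ for the joint law of $(X_j)_{j\le0}$ and $(X_j)_{j\ge m}$, and $Q$ for the product of their laws. The coefficients of strong mixing and of absolute regularity are
$$\alpha(m)=\sup_{B,C}|(P-Q)(B\times C)|,\qquad \beta(m)=\sup_E|(P-Q)(E)|.$$
We study statistics of $X_1,\dots,X_N$ of the form
$$T=S+R,\qquad S=\frac1{\sqrt N}\sum_{j=1}^Ng(X_j),\qquad \mathbf E\,g(X_1)=0,$$
where $g$ may depend on $N$. With $\Phi$ the standard normal distribution function, put
$$\sigma_N^2=\mathbf E\,S^2,\qquad \delta_N=\sup_x|\mathbf P\{T<\sigma_Nx\}-\Phi(x)|.$$
Our standing assumptions are
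$$\sigma_N\ge\Sigma>0,\qquad \mathbf E|g(X_1)|^3\le\rho,\qquad \alpha(m)\le Ke^{-\lambda m},\tag{1.1}$$
with $K\ge1$ and $\lambda>0$. For $R=0$ they give $\delta_N\le AN^{-1/2}\log^2N$ (Tikhomirov (1980)). Hence, by Markov's inequality, every statistic satisfies
$$\delta_N\le AN^{-1/2}\log^2N+A(\mathbf E|R|)^{1/2}.\tag{1.2}$$

A better bound requires some stability of $R$. Let $\sigma^c[j,k]$ be generated by those of $X_1,\dots,X_N$ whose indices lie outside $[j,k]$. Given $\sigma^c[j,k]$-measurable variables $R_{j,k}$ with $R_{j,j-1}=R$, and $1\le p<\infty$, define
$$\gamma_p(\ell)=\max\big\{\|R_{j,k}-R_{j,k-1}\|_p:\ 1\le j\le k\le N,\ \ k-j+1\le\ell\big\}.$$
Under the additional assumption
$$\beta(m)\le Ke^{-\lambda m},\tag{1.3}$$
Bentkus, Götze and Tikhomirov (1997) proved that
$$\delta_N\le AN^{-1/2}\log^2N+A\,\mathbf E|R|+A\,\gamma_{3/2}(1+\log^3N)\sqrt N\log^3N.\tag{1.4}$$
Up to logarithmic factors, the remainders in their applications satisfy
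$$\mathbf E|R|\le N^{-1/2},\qquad \gamma_p(\ell)\le N^{-1},\tag{1.5}$$
with $p$ and $\ell$ as in (1.4). For such remainders (1.4) gives the exponent $1/2$, while (1.2) gives $1/4$.

We determine how far the mixing condition (1.3) and the block length in (1.4) can be relaxed. In place of (1.3) consider
$$\beta(m)\le Km^{-b},\qquad b\ge0,\tag{1.6}$$
which is no restriction when $b=0$. Put $\theta=1-1/p$. If $2b\theta\ge1$, let $\kappa=1/2$. Otherwise let
$$\kappa=\frac12-\frac{1-2b\theta}{\Gamma},\qquad \Gamma=4+\theta-4b\theta+\max\{\theta,2b\}.$$
For $p=3/2$ this is the exponent in the abstract. For $c>0$ let
$$\kappa'=\min\Big\{\frac12,\ \max\Big\{\frac14,\ \frac{1+2\lambda c}6\Big\}\Big\}.$$

**Theorem 1.1.** *Fix $1\le p<\infty$, $b\ge0$, $\lambda,c>0$ and arbitrary positive numbers $\varepsilon_1,\varepsilon_2,\dots$ For each of* (a)–(c) *there exist $a>0$, a stationary sequence and a function $g$, all independent of $N$, such that $\alpha(m)\le\varepsilon_m$ for all $m$, the variables $g(X_j)$ are i.i.d. standard normal, and for every large $N$ one can choose $R$ and $R_{j,k}$ with $\mathbf E|R|\le N^{-1/2}$ and the following properties.*

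(a) *$\beta(m)\le m^{-b}$ for $m\ge1$, $\ \gamma_p(N)\le N^{-1}$, and $\delta_N\ge aN^{-\kappa}\log^{-3}N$.*

(b) *$\beta(m)\le e^{-\lambda m}$ for $m\ge2$, $\ \gamma_p(c\log N)=0$, and $\delta_N\ge aN^{-\kappa'}\log^{-3}N$.*

(c) *$\beta(m)\le\exp\{-m^{1/3}/4\}$ for $m\ge2$, $\ \gamma_p(1+\log^3N)=0$, and $\delta_N\ge aN^{-1/4}\log^{-3}N$.*

By (c), inequality (1.4) is false under strong mixing, however fast, and no power of $N$ can then be gained over (1.2). By (a), requiring stability for blocks of all lengths does not restore the exponent $1/2$ unless $2b\theta\ge1$. The next theorem shows that the exponents $\kappa$ and $\kappa'$ are exact. Here $\Lambda$ stands for $A\log^AN$, with $A$ depending only on $K,\lambda,\Sigma,\rho,p,b,c$.

**Theorem 1.2.** *Assume (1.1), and let $N\ge3$.*

(a) *Let (1.6) hold. If (1.5) holds with $\ell=N$, then $\delta_N\le\Lambda N^{-\kappa}$. If $2b\theta\ge1$, then for an arbitrary remainder*
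$$\delta_N\le\Lambda\big(N^{-1/2}+\mathbf E|R|+\sqrt N\gamma_p(N)\big).\tag{1.7}$$

(b) *For every positive integer $\ell\le1+\log^3N$,*
$$\delta_N\le\Lambda\big(N^{-1/2}+\mathbf E|R|+\sqrt N\gamma_1(\ell)+N^{1/6}(\mathbf E|R|)^{2/3}\beta^{1/3}(\ell)\big).\tag{1.8}$$
*If (1.3) holds and (1.5) holds with $\ell=c\log N\ge 1$, then $\delta_N\le\Lambda N^{-\kappa'}$.*

Thus, in the setting of (1.4) and up to logarithms, first moments of the differences suffice, and the blocks can be shortened to length $\lambda^{-1}\log N$. The constant $\lambda^{-1}$ cannot be reduced. We do not determine the best powers of $\log N$. The lower bounds concern the general class of statistics, and particular families may converge faster.

For independent samples, Chen and Shao (2007, Example 4.1) showed that a stability term cannot be omitted. Like them, we use a remainder concentrated near $S=0$. Bradley (1986) and Burton, Denker and Smorodinsky (1996) constructed strongly mixing sequences in which the remote past and future together determine the present. This phenomenon underlies our examples. To keep $\beta(m)$ small, we encode information about a block only on the rare event that its deletion changes the statistic.

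On the positive side, Williams and Hafouta (2026) extended (1.4) to nonstationary $\varphi$-mixing sequences with a high polynomial rate, at the cost of a small power of $N$. The rate $N^{-1/2}$ is known for sums and Studentized sums under other dependence conditions; see Rio (1996) and the two papers of Jirak cited below. Dehling and Wendler (2010) proved asymptotic normality of $U$-statistics under strong mixing and a continuity condition on the kernel. We know of no earlier lower bounds for the mixing rate or the block length in (1.4).

Section 2 contains the examples. The upper bounds are proved in Sections 3 and 4. They use a martingale decomposition with Gaussian smoothing, in the spirit of Bolthausen (1982), and an occupation time estimate which exploits stationarity.

**Notation.** The letters $A$ and $a$ denote large and small positive constants. They, and $\Lambda$, may change from line to line. We take $N$ sufficiently large. Intervals of indices consist of integers, and $|J|$ is the number of elements of $J$. We write $\xi_j=g(X_j)$, $\xi(J)=\sum_{j\in J}\xi_j$ and $\mathcal F_k=\sigma(X_j:j\le k)$.

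## 2. Examples

**2.1 Recovery of deleted blocks.** Let $Y_j$, $j\in\mathbf Z$, be i.i.d. vectors in $\mathbf R^2$. For every large $N$ take a positive integer $M(N)<N/2$ and a measurable function $f_N:(\mathbf R^2)^N\to\{0,1\}$ which does not depend on its first $M(N)$ and last $M(N)$ arguments. For intervals $D\subset W$ with $|W|=N$, put
$$s(W,D)=f_N\big((Y_j)_{j\in W}\big)-f_N\big((Y_j\mathbb I\{j\notin D\})_{j\in W}\big).$$
Call $(W,D)$ *admissible* if $1\le|D|\le M(N)$ and $D$ contains neither endpoint of $W$.

**Lemma 2.1.** *For any positive numbers $\varepsilon_m$ there is a stationary sequence $X_j=(Y_j,\zeta_j)$, with $\zeta_j\in\{-1,1\}^{\mathbf N}$, such that:*

(i) *$f_N(Y_1,\dots,Y_N)$ is a.s. equal to a $\sigma^c[j,k]$-measurable variable whenever $[j,k]\subset[1,N]$ has at most $M(N)$ elements;*

(ii) *$\alpha(m)\le\varepsilon_m$ for all $m\ge1$;*

(iii) *for $m\ge2$,*
$$\beta(m)\le\mathbf P\{s(W,D)\ne0\text{ for some admissible pair with }D\supset[1,m-1]\}.$$

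*Proof.* Let $e_N=\min\{1,\varepsilon_1,\dots,\varepsilon_{M(N)+1}\}$. Given the whole sequence $Y$, attach to each admissible pair an infinite sequence of sign vectors $(z_j)_{j\in W\setminus D}$, each with probabilities
$$2^{-|W\setminus D|}\Big(1+e_N\,s(W,D)\prod_{j\in W\setminus D}z_j\Big),\qquad N=|W|.\tag{2.1}$$
All these vectors are conditionally independent. Let $\zeta_j$ list the signs located at $j$, labelled by $(W-j,D-j)$ and by the number of the vector. The construction commutes with shifts, so $X$ is stationary.

The product of the signs in (2.1) has conditional mean $e_Ns(W,D)$. By the law of large numbers, the observations in $W\setminus D$ determine $s(W,D)$, and hence the value of $f_N$. Short blocks containing an endpoint of $W$ do not affect $f_N$. This proves (i).

Call $j\le0$ the past and $j\ge m$ the future. Call an admissible pair *split* if $W\setminus D$ meets both and avoids $[1,m-1]$. For such a pair $[1,m-1]\subset D$, and therefore $e_N\le\varepsilon_m$.

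Under (2.1), every proper subfamily of the signs is uniformly distributed. Moreover, if $W\setminus D$ lies in the past then so does $W$, and likewise for the future. Consequently the conditional law $\pi^-$ of the past observations given $Y$ depends only on $(Y_j)_{j\le0}$. The conditional law $\pi^+$ of the future observations depends only on $(Y_j)_{j\ge m}$. Thus $\pi^-$ and $\pi^+$ are independent, and $\mathbf E(\pi^-\otimes\pi^+)$ is the product of the unconditional laws. If $s(W,D)=0$ for all split pairs, the conditional joint law equals $\pi^-\otimes\pi^+$. This proves (iii).

For a split pair, (2.1) and the Cauchy–Schwarz inequality bound by $e_N$ the conditional maximal correlation between the past and future parts of a sign vector. By the Csáki–Fischer theorem (Bradley (2005), Theorem 5.1), the maximal correlation for a countable family of independent pairs is the supremum of the individual ones. Hence, given $Y$, the indicators of a past event and a future event have covariance at most $\varepsilon_m$ in modulus. Their conditional means are independent, and (ii) follows. ∎

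**2.2 A statistic which is rarely changed by a deletion.** The event in Lemma 2.1(iii) involves all windows $W$ at once. We make it rare by letting different windows use the same rounded block sums.

**Lemma 2.2.** *For every sufficiently large power of two $n$, let $q_n,w_n\in(0,1]$, and let $M_n$ be an integer with $1\le M_n\le\min\{w_n^2n,\ n/4\}$. There is a stationary sequence with i.i.d. standard normal $\xi_j$, with $\alpha(m)\le\varepsilon_m$ and*
$$\beta(m)\le A\sum_{n:\,M_n\ge m-1}\frac{q_n}{w_n}\sqrt{\frac{M_n}n}\,\log n,\qquad m\ge2,\tag{2.2}$$
*which has the following property. Let $n\le N<2n$, write $q,w,M$ for $q_n,w_n,M_n$, and let $0<h\le w$. Then some remainder $R$ satisfies*
$$\delta_N\ge aqh,\qquad\mathbf E|R|\le Aqhw\log N.\tag{2.3}$$
*One choice of $R_{j,k}$ gives $\gamma_p(M)=0$, and another gives*
$$\gamma_p(N)\le A\frac hM\big(q\sqrt{M/N}\big)^{1/p}\log^2N.\tag{2.4}$$
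*The constants are absolute.*

*Proof.* Let $Y_j=(\xi_j,\mu_j)$, where $\xi_j$ is standard normal and $\mu_j$ is independent of it and uniform on $[0,1]$. At scale $n$, call $i$ a *marker* if $0<\mu_i\le q/n$. Given that $i$ is a marker, $U_i=n\mu_i/q$ is uniform on $(0,1]$. The intervals $(i+k2^t,i+(k+1)2^t]$, with integers $k$ and $t\ge0$, are called *$i$-dyadic*. Put
$$I=(M,N-M],\qquad z=w\sqrt n,\qquad\nu=2\log_2(2n).$$
The maximal $i$-dyadic subintervals of $I$ form a partition $\mathcal B_i$ of $I$ with at most $\nu$ members.

Set $f_N=1$ if $I$ contains exactly one marker $i$ and
$$\Big|\sum_{B\in\mathcal B_i}\lfloor\xi(B)/z+U_i\rfloor\Big|\le2\nu.\tag{2.5}$$
Otherwise set $f_N=0$. Take the sequence of Lemma 2.1, and let $R=hf_N$. Part (i) of that lemma gives a choice with $\gamma_p(M)=0$.

*Proof of (2.3).* The sum in (2.5) differs from $\xi(I)/z$ by at most $\nu$. So $f_N=1$ requires a marker in $I$ and $|\xi(I)|\le3\nu z$. This gives $\mathbf Ef_N\le Aq\nu w$.

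There is exactly one marker in $I$ with probability at least $aq$. Suppose in addition that
$$-h\le S<0,\qquad|\xi([1,N]\setminus I)|\le2\sqrt M.\tag{2.6}$$
Then $|\xi(I)|\le4z$, so $f_N=1$. The event (2.6) is independent of the markers. Conditioning on the sum outside $I$ and using $|I|\ge N/2$, we see that its probability is at least $ah$. Therefore
$$\Phi(0)-\mathbf P\{T<0\}=\mathbf P\{-h\le S<0,\ f_N=1\}\ge aqh.$$

*Proof of (2.2).* Consider admissible pairs with $n\le|W|<2n$ and $D\supset[1,m-1]$. They exist only if $M\ge m-1$, and they satisfy $D\subset[-M,M]$. Let $\xi^*$ be the maximum of $|\xi(J)|$ over the intervals $J\subset[-2M,2M]$. Doob's inequality gives $\mathbf E\xi^*\le A\sqrt M$.

The probability of a marker in $[-M,M]$ is at most $3qM/n$. Suppose there is none, and that $s(W,D)\ne0$ for one of these pairs. Then there are a marker $i$ with $|i|\le2n$ and an $i$-dyadic interval $B$ meeting $[-M,M]$, with $|B|\le 2n$, such that
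$$\lfloor\xi(B)/z+U_i\rfloor\ne\lfloor\xi(B\setminus D)/z+U_i\rfloor.$$
If $|B|\le M$, this forces $U_i$ to be within $2\xi^*/z$ of an integer. If $|B|>M$, it forces $\xi(B)/z+U_i$ to be within $\xi^*/z$ of an integer. For given $i$ there are at most $A\log n$ intervals of the second kind. These conditions no longer involve $W$ or $D$. Integrating first over $U_i$ and then summing over $i$, we bound the contribution of scale $n$ by
$$3qM/n+Aq\,\frac{\sqrt M}{z}\log n\le A\frac qw\sqrt{\frac Mn}\log n.$$
Now apply Lemma 2.1(iii).

*Proof of (2.4).* We first show that every interval $D\subset[1,N]$ of length $L$ satisfies
$$\mathbf P\{s([1,N],D)\ne0\}\le Aq\nu^2\sqrt{L/N}.\tag{2.7}$$
The event requires a marker in $I$, so we may assume $L\le N/4$. A marker lies in $D$ with probability at most $qL/n$. If none does, the event requires a unique marker $i\in I$, a change in one of the terms of (2.5), and
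$$\min\{|\xi(I)|,|\xi(I\setminus D)|\}\le3\nu z.\tag{2.8}$$
Given the positions of the markers and all $\xi_j$, a term changes with probability at most $\sum_{B\in\mathcal B_i}|\xi(B\cap D)|/z$. This bound depends only on $i$ and $(\xi_j)_{j\in D}$, and has mean at most $\nu\sqrt L/z$. Given these variables, (2.8) has probability at most $A\nu w$, since $|I\setminus D|\ge N/4$. This proves (2.7).

Use Lemma 2.1(i) for $|D|\le M$ and (2.7) for $|D|>M$. We obtain variables $R^D$, determined by the observations in $[1,N]\setminus D$, with $\|R-R^D\|_p\le y|D|$, where $y$ has the form of the right side of (2.4).

Fix $j$ and put $R_t=R^{[j,j+2^t-1]\cap[1,N]}$. Define $R_{j,k}=R_{t+1}$ when $k-j+1=2^t$, and interpolate linearly in $k$ between these points. Then $R_{j,k}$ is $\sigma^c[j,k]$-measurable. The first increment has norm at most $2y$. Each of the others has norm $2^{-t}\|R_{t+2}-R_{t+1}\|_p\le6y$ for some $t$. ∎

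**2.3 Proof of Theorem 1.1.** If the claimed exponent is $1/2$, take independent observations and $R\equiv N^{-1/2}$. We exclude this case from now on.

(a) Define
$$w_*=N^{-(1-2b\theta)/\Gamma},\quad M_*=N^{2(1+\theta)/\Gamma},\quad q_*=w_*\sqrt N\,M_*^{-1/2-b},\quad h_*=\frac{1}{q_*w_*\sqrt N}.$$
Comparison of exponents gives
$$w_*^{1+\theta}M_*^{1/2-b\theta}=1,\qquad q_*h_*=N^{-\kappa},\qquad h_*\big(q_*\sqrt{M_*/N}\big)^{1/p}=M_*/N,\tag{2.9}$$
and
$$M_*\le w_*^2N\ \text{ (equality if }2b\le\theta),\qquad h_*\le w_*\ \text{ (equality if }2b\ge\theta).\tag{2.10}$$
Also $q_*\le1$. Indeed, $q_*=M_*^{-b}$ if $2b\le\theta$. Otherwise $q_*=N^{-1/2}w_*^{-2}$, and $w_*\ge N^{-1/4}$ because $\Gamma\ge4(1-2b\theta)$.

Evaluate the starred quantities at $n$, and apply Lemma 2.2 with
$$w_n=w_*,\qquad M_n=\lfloor M_*\rfloor,\qquad q_n=aq_*/\log n,\qquad h=ah_*/\log^2n.$$
For small $a$, relations (2.3), (2.4) and (2.9) give the assertions on $\mathbf E|R|$, $\gamma_p(N)$ and $\delta_N$. The terms of (2.2) are at most $aM_*^{-b}$. For $b>0$ these bounds form a geometric sequence, so $\beta(m)\le m^{-b}$ if $a$ is small. For $b=0$ or $m=1$ this inequality is automatic.

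(b), (c) In case (b) put $t=\max\{1/4,\lambda c\}<1$ and $M_n=\lceil c\log2n\rceil$. In case (c) put $t=1/4$ and $M_n=\lceil1+\log^32n\rceil$. Take
$$h=w_n=n^{-(1-t)/3},\qquad q_n=an^{-1/2}w_n^{-2}\log^{-3}n\le1.$$
Then (2.3) gives $\mathbf E|R|\le N^{-1/2}$ and $\delta_N\ge aN^{-(1+2t)/6}\log^{-3}N$. The terms of (2.2) are at most $Aan^{-t}$. Summing over the powers of two with $M_n\ge m-1$ and choosing $a$ small gives the stated bounds for $\beta(m)$. ∎

## 3. Auxiliary results

From now on assume (1.1), normalize $\sigma_N=1$, and put $m=\lceil\log^2N\rceil$. A quantity is *negligible* if it is at most $A\exp\{-a\log^2N\}$, and an event is negligible if its probability is. We write $\eta$ for negligible quantities. Multiplying by a fixed power of $N$, or taking a fixed positive power, preserves negligibility.

Davydov's covariance inequality gives $|\mathbf E\xi_0\xi_k|\le A\alpha^{1/3}(k)$. Hence $\mathbf E\xi(J)^2=l+\mathcal O(1)$ for intervals $J$ of length $l\le N$, and Tikhomirov's theorem yields
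$$\sup_y|\mathbf P\{\xi(J)<y\sqrt l\}-\Phi(y)|\le\Lambda/\sqrt l.\tag{3.1}$$

We also use the Bernstein inequality of Liebscher (1996, Theorem 2.1). For bounded $f$ with $\mathbf Ef(X_1)=0$ and $v=\mathbf Ef^2(X_1)$, and for $y>4m\|f\|_\infty$, it gives
$$\mathbf P\Big\{\Big|\sum_{j\in J}f(X_j)\Big|>y\Big\}\le4\exp\Big\{-\frac{y^2}{64mlv+3my\|f\|_\infty}\Big\}+4l\alpha(m).$$
In particular, outside a negligible event,
$$\Big|\sum_{j\in J}f(X_j)\Big|\le m\big(\sqrt{lv}+m\|f\|_\infty\big).\tag{3.2}$$

Put $\tau=m^6$ and
$$\xi'_j=\xi_j\mathbb I\{|\xi_j|\le\tau\}-\mathbf E\xi_j\mathbb I\{|\xi_j|\le\tau\},\qquad\xi_j''=\xi_j-\xi_j',\qquad\bar\sigma^2=N^{-1}\mathbf E\xi'([1,N])^2.$$
Since $N^{-1}\mathbf E\xi''([1,N])^2\le Am/\tau+\eta$, we have $1/2\le\bar\sigma\le2$. Thus (3.1) also holds for $\xi'/\bar\sigma$.

**Lemma 3.1.** *Let $J$ be an interval of length $l\le N$, and let $\mathcal G$ be generated by observations lying on one side of $J$. Outside a negligible event in $\mathcal G$:*

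(i) *$\mathbf P\{|\xi(J)-y|\le u\mid\mathcal G\}\le\Lambda u/\sqrt l$ for all real $y$ and all $u\ge1$;*

(ii) *$\mathbf P\{|\xi'(J)|>\Lambda\sqrt l\mid\mathcal G\}\le\eta$, and for all Lipschitz functions $f$,*
$$\Big|\mathbf E\big(f(\xi'(J))\mid\mathcal G\big)-\int f(\bar\sigma\sqrt l\,y)\,d\Phi(y)\Big|\le\Lambda\|f'\|_\infty.$$

*Furthermore,*

(iii) *$\mathbf P\{|\xi''(J)|>\sqrt l/m\}\le\Lambda/\sqrt l$.*

*Proof.* By time reversal we may assume that $\mathcal G$ lies on the left. Suppose a real variable $U$ depends only on observations at least $m$ steps to the right of those generating $\mathcal G$. Then, outside a negligible event,
$$\sup_y|\mathbf P\{U\le y\mid\mathcal G\}-\mathbf P\{U\le y\}|\le2/N.\tag{3.3}$$
To see this, apply $\mathbf E|\mathbf P\{B\mid\mathcal G\}-\mathbf P\{B\}|\le4\alpha(m)$ and Markov's inequality to the events $\{U<y\}$ and $\{U\le y\}$, where $y$ runs over the quantiles of orders $i/N$.

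(i) We may assume $l\ge8m^2$. In the left half of $J$ choose $m$ intervals $J_i$ of length $m$, separated by gaps of length $m$. The probability that all $|\xi(J_i)|$ exceed $2m\rho^{1/3}$ is at most $2^{-m}+m\alpha(m)$, which is negligible.

Let $U_i$ be the sum over the part of $J$ to the right of $J_i$. If $|\xi(J_i)|\le2m\rho^{1/3}$ and $|\xi(J)-y|\le u$, then $U_i$ lies in an interval of length $2u+Am$ determined by the observations to the left of $J_i$. Condition on all these observations. By (3.1) and (3.3), this has probability at most $\Lambda u/\sqrt l$, outside a negligible event which does not depend on $y,u$. Sum over $i$ and condition on $\mathcal G$. By Markov's inequality, the exceptional events have negligible conditional probability outside a negligible event in $\mathcal G$.

(ii) The tail estimate follows from (3.2) and Markov's inequality. For the second estimate we may assume $l>2m$. Removing the first $m$ terms changes $\xi'(J)$ by at most $2m\tau$. By (3.1) and (3.3), the conditional distribution function of $\xi'(J)$ is therefore uniformly within $\Lambda/\sqrt l$ of $\Phi(\cdot/\bar\sigma\sqrt l)$. Integrate this bound over $|y|\le\Lambda\sqrt l$, and elsewhere use the tail estimate and $|\xi'(J)|\le2\tau N$. The two distribution functions are at distance at most $\Lambda$ in $L^1$, as required.

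(iii) We may assume $l>m^{20}$, so that $t=\sqrt l/m^4>\tau$. Except with probability $\rho l/t^3\le\Lambda/\sqrt l$, all $|\xi_j|$ with $j\in J$ are at most $t$. In that case $\xi''(J)$ differs by at most $\rho l/t^2=\rho m^8$ from the centered sum of the variables $\xi_j\mathbb I\{\tau<|\xi_j|\le t\}$. Their variance is at most $\rho/\tau$. By (3.2), $|\xi''(J)|\le A\sqrt l/m^2$ outside a further negligible event. ∎

We note one consequence. Let $J\subset(N/4,N]$ be an interval of length $l$, let $u\le\Lambda\sqrt{l/N}$, and let $S^\circ$ be either $S$ or $S-\xi(J)/\sqrt N$. Then
$$\mathbf P\{|\xi(J)|>\sqrt l\log N,\ |S^\circ-x|\le u\}\le\Lambda N^{-1/2}.\tag{3.4}$$
Indeed, the first event has probability at most $\Lambda/\sqrt l$ by (3.1). Lemma 3.1(i), applied to $[1,N/4]$, supplies the factor $\Lambda\sqrt{l/N}$.

Let $\operatorname{av}$ denote the average over the integers $n\in[N/2,3N/4]$, and put
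$$S_{n,l}=S-\xi((n-l,n])/\sqrt N.$$

**Lemma 3.2.** *Let $1\le l\le N/8$, $d=\sqrt{l/N}$ and $E_n=\{|S_{n,2l}-x|\le\Lambda d\}$. Fix integers $s,G$ with $-2l\le s<s+G\le1$. Let $P_n$ be the joint law of $(X_j)_{j\le n+s}$ and $(X_j)_{j\ge n+s+G}$, and let $Q_n$ be the product of their laws. Then, with a larger $\Lambda$,*
$$\operatorname{av}|P_n-Q_n|(E_n)\le\Lambda d\,\beta(G)+\eta.$$

*Proof.* Shift the indices by $n$. By stationarity, the pairs $P_n,Q_n$ become a single pair $P,Q$, and $|P-Q|$ has total mass $2\beta(G)$. The events become
$$E_n=\big\{|\xi((-n,-2l])+\xi((0,N-n])-x\sqrt N|\le\Lambda\sqrt l\big\}.$$
Let $\nu=\sum_n\mathbb I\{E_n\}$. Since $\sum_n|P-Q|(E_n)=\int\nu\,d|P-Q|$, it suffices to show that $\{\nu>\Lambda dN\}$ is negligible under both $P$ and $Q$.

Let $\mathcal G_n$ be generated by the retained coordinates with indices greater than $-n$. These $\sigma$-algebras increase, and $E_n\in\mathcal G_n$. Given $\mathcal G_n$, the event $E_{n+i}$ confines $\xi((-n-i,-n])$ to an interval of length $\Lambda\sqrt l$. By Lemma 3.1(i), its conditional probability is at most $\Lambda\sqrt{l/i}$ outside a negligible event. This also holds under $Q$, where the left sequence has its original law and the right sequence is independent of it.

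Thus, outside a negligible event, the conditional expected number of later occurrences is at most $t=\lceil\Lambda dN\rceil$. We finish with Khas'minskii's argument. Stop at the $k$th occurrence and apply Markov's inequality. Under either measure,
$$\Pr\{\nu\ge k+2t\}\le\tfrac12\Pr\{\nu\ge k\}+\eta.$$
Iterating $m$ times completes the proof. ∎

**Lemma 3.3.** *Let $P,Q$ be probability measures, $\mathcal H$ a sub-$\sigma$-algebra, $E\in\mathcal H$ and $v=|P-Q|(E)$. Let $D$ be bounded, with $\mathbf E_Q(D\mid\mathcal H)=0$ and $|D|\le z\mathbb I_E+D_0$, where $D_0\ge0$ and $\int D_0\,d(P+Q)\le\eta$. If $W$ is $\mathcal H$-measurable and $|W|\le h\le1$, then*
$$|\mathbf E_PDW|\le z\min\{hv,\ 4\|W\|_{L^p(P)}v^\theta\}+2\eta.$$

*Proof.* The first bound follows from $\mathbf E_PDW=\int DW\,d(P-Q)$.

For the second, take a Hahn decomposition of $Q-2P$ on $\mathcal H$, with positive set $C$. Then $P(C\cap E)\le(Q-P)(C\cap E)\le v$. By Hölder's inequality,
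$$|\mathbf E_PDW\mathbb I_C|\le z\|W\|_{L^p(P)}v^\theta+\eta.$$
On the complement, $\int_{C^c}|W|^p\,d(P+Q)\le3\mathbf E_P|W|^p$. Hölder's inequality for the measure $|P-Q|$ therefore gives
$$|\mathbf E_PDW\mathbb I_{C^c}|=\Big|\int_{C^c}DW\,d(P-Q)\Big|\le3z\|W\|_{L^p(P)}v^\theta+\eta.\qquad∎$$

## 4. Proof of Theorem 1.2

Write $r=\mathbf E|R|$ and
$$\Pi(h)=\sup_x\mathbf P\{|R|>3h,\ |S-x|\le6h\}.$$
The distribution functions of $T$ and $S$ differ at $x$ by at most $\mathbf P\{|S-x|\le|R|\}$. Split the values of $|R|$ into dyadic ranges, and use (3.1) for the small values and Markov's inequality for the large ones. For $h_0\ge N^{-1/2}$ and $0<w\le1/4$ we obtain
$$\delta_N\le\Lambda\Big(h_0+r/w+\sup_{h_0\le h\le w}\Pi(h)\Big),\tag{4.1}$$
where an empty supremum is zero.

Fix $h$ and put $Z=\min\{|R|,h\}$. Let $\varphi_l$ be the centered normal density with variance $\bar\sigma^2l/N$, and define
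$$F(l)=\sup_x\operatorname{av}\mathbf E\,Z\varphi_l(S_{n,l}-x).$$

**Lemma 4.1.** *Let $l\le N/8$ be a power of two, and let $h\le d=\sqrt{l/N}$. Then*
$$F(l)\le(1+A/\log N)F(2l)+\Lambda\big(N^{-1/2}+\mathcal E(l)\big).$$
*For a positive integer $\ell\le\min\{l,1+\log^3N\}$ one may take*
$$\mathcal E(l)=\sqrt N\gamma_1(\ell)+hd\sqrt N\beta(\ell).\tag{4.2}$$
*Under (1.6), for any power of two $M\le l$, one may take*
$$\mathcal E(l)=\sqrt N\gamma_p(N)\,d^\theta M^{(1/2-b\theta)_+}+hd\sqrt N\,M^{-1/2-b}.\tag{4.3}$$

*Proof.* Fix $x$. For each $n$ put $J=(n-2l,n-l]$ and
$$V=\frac{\xi((n,N])}{\sqrt N}-x,\qquad S'_k=\frac{\xi([1,n-2l])+\xi'((n-2l,k])}{\sqrt N},\quad n-2l\le k\le n-l.$$
Then $S_{n,l}-x=S'_{n-l}+V+\xi''(J)/\sqrt N$ and $S_{n,2l}-x=S'_{n-2l}+V$.

*Truncation.* If $|e|\le d/m$, then $\varphi_l(y+e)\le(1+A/\log N)\varphi_l(y)+\eta$. This follows by treating $|y|\le d\log N$ and $|y|>d\log N$ separately.

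By Lemma 3.1(iii), the event $\{|\xi''(J)|>\sqrt l/m\}\in\mathcal F_n$ has probability at most $\Lambda/\sqrt l$. By Lemma 3.1(i), applied to $(n,N]$, we have $\mathbf E(\varphi_l(S_{n,l}-x)\mid\mathcal F_n)\le\Lambda$ outside a negligible event. Since $Z\le d$,
$$\mathbf EZ\varphi_l(S_{n,l}-x)\le(1+A/\log N)\,\mathbf EZ\varphi_l(S'_{n-l}+V)+\Lambda N^{-1/2}.\tag{4.4}$$

*Martingale decomposition.* For real $v$ define
$$H_k(v)=\mathbf E\big(\varphi_l(S'_{n-l}+v)\mid\mathcal F_k\big).$$
By Lemma 3.1(ii), outside a negligible event in $\mathcal F_k$,
$$\sup_v|H_k(v)-\varphi_{n-k}(S'_k+v)|\le\Lambda N^{-1/2}d^{-2}.\tag{4.5}$$
By the same lemma and (3.2), outside such an event both functions in (4.5) are negligible whenever $|S'_{n-2l}+v|>\Lambda d$. Use this $\Lambda$ in the events $E_n$ of Lemma 3.2. Lemma 3.1(i) gives $\mathbf P\{E_n\}\le\Lambda d$, so
$$\mathbf EZH_{n-2l}(V)\le\mathbf EZ\varphi_{2l}(S_{n,2l}-x)+\Lambda N^{-1/2}.\tag{4.6}$$

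For $B=(u,u+L]\subset J$ put $D_B=H_{u+L}(V)-H_u(V)$. These variables are additive in $B$. By (4.4) and (4.6), it remains to prove
$$\operatorname{av}|\mathbf ED_JZ|\le\Lambda\mathcal E(l)+\eta.\tag{4.7}$$

We always have $|D_B|\le A\sqrt N$. For $l\le t\le2l$, the derivatives of $\varphi_t(y)$ in $y$ and in $t$ are bounded by $Ad^{-2}$ and $AN^{-1}d^{-3}$ respectively. Hence (3.2) and (4.5) give
$$|D_B|\le\Lambda\sqrt{L/N}\,d^{-2}\,\mathbb I\{E_n\}+\eta\tag{4.8}$$
outside a negligible event in $\mathcal F_{u+L}$.

*Decoupling.* Let $1\le G\le l$. Take $P_n,Q_n$ from Lemma 3.2 with $s=u+L-n$, and let $\mathcal H$ be generated by the observations with $j\le u$ or $j\ge u+L+G$. Both $V$ and $E_n$ are $\mathcal H$-measurable. Under $Q_n$, the observations with $j\ge u+L+G$ are independent of $\mathcal F_{u+L}$. The martingale property of $H_k(v)$ therefore gives $\mathbf E_{Q_n}(D_B\mid\mathcal H)=0$. The exceptional event in (4.8) has the same probability under $P_n$ and $Q_n$.

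We can now apply Lemma 3.3, followed by Lemma 3.2 and Jensen's inequality. Suppose that, for each $n$, the variable $W$ is $\sigma^c[u+1,u+L+G-1]$-measurable, with $|W|\le h$ and $\|W\|_p\le y$. Averaging with $u-n$ fixed, we get
$$\operatorname{av}|\mathbf ED_BW|\le\Lambda\sqrt{L/N}\,d^{-2}\min\big\{hd\beta(G),\ y\,(d\beta(G))^\theta\big\}+\eta.\tag{4.9}$$

*Short blocks.* Put $Z_j=\min\{|R_{j,j+\ell-1}|,h\}$, so that $\mathbf E|Z-Z_j|\le\ell\gamma_1(\ell)$. Write
$$D_JZ=\sum_{j\in J}D_{\{j\}}(Z-Z_j)+\sum_{j\in J}D_{\{j\}}Z_j.$$
Apply (4.8) to the first sum, and (4.9) with $L=1$, $G=\ell$ to the second. As $|J|=d^2N$, this gives (4.7) with (4.2).

*Long blocks.* Write $\gamma=\gamma_p(N)$. Divide $J$ into intervals of length $M$, and bisect them repeatedly down to single points. For $B=(u,u+L]$ in this family put
$$Z_B=\min\{|R_{u+1,u+2L-1}|,h\},$$
so that $\|Z-Z_B\|_p\le2L\gamma$. If $B'$ denotes the parent of $B$, additivity gives
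$$D_JZ=\sum_{|B|=1}D_B(Z-Z_B)+\sum_{|B|<M}D_B(Z_B-Z_{B'})+\sum_{|B|=M}D_BZ_B.$$
By (4.8) and Hölder's inequality, the first sum contributes at most $\Lambda\sqrt N\gamma d^\theta+\eta$ to (4.7).

The block deleted for $B'$ contains the block deleted for $B$. So (4.9) applies to $W=Z_B-Z_{B'}$, with $G=L$ and $y=6L\gamma$. The $l/L$ intervals of length $L$ in the second sum contribute at most $\Lambda\sqrt{NL}\,\gamma(d\beta(L))^\theta+\eta$.

By the first bound in (4.9), the last sum contributes at most $\Lambda hd\sqrt{N/M}\,\beta(M)+\eta$. Using (1.6) and summing over $L$, we obtain (4.7) with (4.3). ∎

We next iterate the lemma. Let $N^{-1/2}\le h\le d_0\le w\le1/4$ and $N^{-1/2}+r/w\le A\Delta$. Suppose that $\mathcal E(l)\le A\Delta$ for every power of two $l$ with $d_0^2N\le l<w^2N$. We claim that
$$\sup_x\mathbf P\{|R|>h,\ |S-x|\le6d_0\log N\}\le\Lambda\Delta\,d_0/h.\tag{4.10}$$

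Let $l_0$ be the least power of two with $l_0\ge d_0^2N$. Apply Lemma 4.1 from $l_0$ until $l\ge w^2N$, where $F(l)\le Ar/w$. There are $\mathcal O(\log N)$ steps, so $F(l_0)\le\Lambda\Delta$. By (3.4), apart from probability $\Lambda N^{-1/2}$, the event in (4.10) implies $Z=h$ and $|S_{n,l_0}-x|\le8d_0\log N$. The indicator of this last interval is bounded by a sum of $A\log N$ translates of $Ad_0\varphi_{l_0}$. Averaging over $n$ proves (4.10). In particular, *if the hypothesis holds with $d_0=h$, then $\Pi(h)\le\Lambda\Delta$.*

*Proof of part* (b). We may assume $r>0$. Use (4.2), with $d_0=h$ in (4.10) and $h_0=\sqrt{\ell/N}$ in (4.1). For every $w\le1/4$ this gives
$$\delta_N\le\Lambda\big(N^{-1/2}+r/w+\sqrt N\gamma_1(\ell)+w^2\sqrt N\beta(\ell)\big).$$
The choice $w=\min\{1/4,\ r^{1/3}(\sqrt N\beta(\ell))^{-1/3}\}$ proves (1.8). Under (1.3), $\beta(\lfloor c\log N\rfloor)\le AN^{-\lambda c}$. Since $\gamma_1\le\gamma_p$, the last assertion follows from (1.8) and (1.2).

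*Proof of part* (a). Take $h_0=N^{-1/2}$. First let $2b\theta\ge1$, so that $b>1/2$. Choose $w=1/4$, and $M=l$ in (4.3). Then
$$\mathcal E(l)\le\sqrt N\gamma_p(N)+hl^{-b}\le\sqrt N\gamma_p(N)+N^{-1/2}.$$
Hence (4.10) with $d_0=h$ and (4.1) prove (1.7), and with it the bound with $\kappa=1/2$.

Now let $2b\theta<1$ and assume (1.5) with $\ell=N$. Use the starred parameters of Section 2.3, and put
$$w=w_*,\qquad\Delta=N^{-1/2}/w=q_*h_*=N^{-\kappa}.$$
By (4.1), it suffices to show that $\Pi(h)\le\Lambda\Delta$ for $h_0\le h\le w$. In (4.3) let $M$ be the largest power of two not exceeding $\min\{l,M_*\}$. For $d\le w$, the first term of (4.3) is at most
$$N^{-1/2}w^\theta M_*^{1/2-b\theta}=\Delta,$$
by (2.9). For the second term we distinguish two cases.

*Case 1: $2b\ge\theta$.* By (2.10), $\Delta=q_*w=w^2\sqrt NM_*^{-1/2-b}$. If $l\ge M_*$, the second term is therefore at most $A\Delta$. If $l<M_*$, it is at most
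$$N^{-1/2}l^{1/2-b}\le N^{-1/2}\max\{1,M_*^{1/2-b}\}\le\Delta,$$
since $M_*\le w^2N$. So (4.10) applies with $d_0=h$, and $\Pi(h)\le\Lambda\Delta$.

*Case 2: $2b<\theta$.* Here $M_*=w^2N$ and $h_*=\Delta M_*^b$. Also $M=l$, so the second term of (4.3) equals $hl^{-b}$. Let $d_0$ be the least $d\in[h,w]$ with $h(d^2N)^{-b}\le\Delta$, and put $d_0=w$ if there is none. Then (4.10) holds. If $d_0=h$ we are done. Otherwise
$$h\ge\Delta(d_0^2N)^b.\tag{4.11}$$

To pass from the scale $d_0$ to the scale $h$, we delete blocks at the end of the sample. The variable $R^{(l)}=R_{N-l+1,N}$ is $\mathcal F_{N-l}$-measurable, and $\|R-R^{(l)}\|_p\le l/N$. Let $l_0$ be as above, and let $l_1$ be the least power of two with $l_1\ge h^2N$.

If $|R-R^{(l_0)}|>h$, then $|R-R^{(l_1)}|>h/m$, or $|R^{(l)}-R^{(2l)}|>h/m$ for a power of two $l\in[l_1,l_0)$. The first event has probability at most $\Lambda h^p$. The second belongs to $\mathcal F_{N-l}$ and has probability at most $\Lambda(d^2/h)^p$, where $d=\sqrt{l/N}$. By Lemma 3.1(i), intersecting it with $\{|S-x|\le6h\}$ gains a factor $\Lambda h/d$, up to a negligible error. Consequently
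$$\mathbf P\{|R-R^{(l_0)}|>h,\ |S-x|\le6h\}\le\Lambda\Theta+\eta,\qquad\Theta=d_0^{2p-1}h^{1-p}.\tag{4.12}$$

Put $U=\xi((N-l_0,N])/\sqrt N$, $u=\sqrt{l_0/N}\log N$, and
$$C=\{|R^{(l_0)}|>2h,\ |S-U-x|\le2u\}\in\mathcal F_{N-l_0}.$$
By (4.12), (3.4) and Lemma 3.1(i),
$$\mathbf P\{|R|>3h,\ |S-x|\le6h\}\le\Lambda\Big(\Theta+N^{-1/2}+\frac h{d_0}\mathbf P\{C\}\Big).$$
Markov's inequality, (4.10) and (3.4) give
$$\begin{aligned}\mathbf P\{C\}&\le\mathbf P\{|R-R^{(l_0)}|>h\}+\mathbf P\{|R|>h,\ |S-x|\le3u\}\\&\qquad+\mathbf P\{|U|>u,\ |S-U-x|\le2u\}\\&\le A(d_0^2/h)^p+\Lambda\Delta\,d_0/h+\Lambda N^{-1/2}.\end{aligned}$$
Thus $\Pi(h)\le\Lambda(\Theta+\Delta)$.

Finally, insert (4.11) into the definition of $\Theta$. The resulting power of $d_0$ is $2p-1-2b(p-1)$, which is positive because $b<1/2$. Replacing $d_0$ by $w$, we obtain
$$\Theta\le w^{2p-1}h_*^{1-p}=q_*h_*=\Delta,$$
where the middle equality is the last relation in (2.9) with $M_*=w^2N$. Hence $\Pi(h)\le\Lambda\Delta$ in this case too, and the theorem is proved. ∎

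## References

Bentkus V., Götze F. and Tikhomirov A., *Berry–Esseen bounds for statistics of weakly dependent samples*, Bernoulli **3** (1997), 329–349. Inequality (1.4) is quoted from Theorem 1.1 of the April 1995 preprint.

Bolthausen E., *Exact convergence rates in some martingale central limit theorems*, Ann. Probab. **10** (1982), 672–688.

Bradley R.C., *A bilaterally deterministic ρ-mixing stationary random sequence*, Trans. Amer. Math. Soc. **294** (1986), 233–241.

Bradley R.C., *Basic properties of strong mixing conditions. A survey and some open questions*, Probab. Surveys **2** (2005), 107–144.

Burton R.M., Denker M. and Smorodinsky M., *Finite state bilaterally deterministic strongly mixing processes*, Israel J. Math. **95** (1996), 115–133.

Chen L.H.Y. and Shao Q.-M., *Normal approximation for nonlinear statistics using a concentration inequality approach*, Bernoulli **13** (2007), 581–599.

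Dehling H. and Wendler M., *Central limit theorem and the bootstrap for U-statistics of strongly mixing data*, J. Multivariate Anal. **101** (2010), 126–137.

Jirak M., *Berry–Esseen theorems under weak dependence*, Ann. Probab. **44** (2016), 2024–2063.

Jirak M., *Weak dependence and optimal quantitative self-normalized central limit theorems*, J. Eur. Math. Soc., doi:10.4171/JEMS/1573.

Liebscher E., *Strong convergence of sums of α-mixing random variables with applications to density estimation*, Stochastic Process. Appl. **65** (1996), 69–80.

Rio E., *Sur le théorème de Berry–Esseen pour les suites faiblement dépendantes*, Probab. Theory Related Fields **104** (1996), 255–282.

Tikhomirov A.N., *On the rate of convergence in the central limit theorem for weakly dependent variables*, Theory Probab. Appl. **25** (1980), 790–809.

Williams B. and Hafouta Y., *Berry–Esseen bounds for statistics of non-stationary, φ-mixing random variables*, arXiv:2604.03712 (2026).
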